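\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\FPR}{\mathrm{FPR}}

\title{A Short Proof of the False-Positive Bound for Environment-Aware
Out-of-Distribution Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vision--language model that has passed through several environments can use old class texts, as well as current ones, to decide whether an image is out of distribution (OOD).
Sekeh and Wisell combine the two in a cross-environment maximum-concept-matching (MCM) score.
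Their main theorem bounds its false-positive rate by that of ordinary MCM at a modified threshold.
We prove this theorem from the same assumptions with two displayed inequalities, which show that on OOD images the cross-environment score is at most an explicit constant times the ordinary score.
Dividing the threshold by this constant gives the result, whether or not the environments are aligned.
The threshold formula of the original proof follows as a corollary, with a value for the constant left unspecified there, and an invalid step of that proof is avoided.
A separate example shows that our multiplicative constant is optimal up to a factor that tends to one as the number of classes grows at fixed temperature.
\end{abstract}

\section{Introduction}\label{sec:intro}
CLIP \citep{radford2021} embeds images and texts in one space, so a list of class names is enough to build an out-of-distribution (OOD) detector.
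The maximum concept matching (MCM) detector of \citet{ming2022} takes the softmax of the similarities between an image and the class texts, and rejects the image if the largest entry is small.
For models that move from one environment to another, \citet{sekeh2026b} add a second, weighted softmax computed from the class texts of an earlier environment.

Their main result, Theorem~4.15 (``Cross-environment contribution improves FPR''), compares the false-positive rates of the two detectors.
It states that, under two assumptions on OOD images with parameters $M$ and $\delta$,
\begin{equation}\label{eq:target}
\FPR_{t\to t'}(\tau,\lambda)\le \FPR_{t'}(\tau,\lambda_{t'}).
\end{equation}
Here $\tau$ is the temperature, the left side refers to the two-term score at threshold $\lambda$, and the right side refers to MCM at a threshold $\lambda_{t'}$ that depends on $M$, $\tau$ and $\delta$.
The original argument replaces one softmax normalizer by the other, merges two exponentials, linearizes the result, reduces to an event about the largest cosine similarity, and converts that event back into one about a softmax.
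The last step introduces an unspecified constant, and the merging step is not valid.
This leaves two questions: is there a direct proof of (\ref{eq:target}), and which threshold do the assumptions support?

Both are answered by comparing the scores on a single image.
One assumption says that the second softmax has the larger denominator.
The other limits the factor by which its numerators can exceed the largest numerator of the first.
Every entry of the second softmax is therefore at most a constant times the MCM score, and (\ref{eq:target}) follows.
Nothing is linearized, and the class that attains the two-term score never has to be identified.

The paper contains the following results.
\begin{itemize}
\item \textbf{A direct proof.} We prove (\ref{eq:target}) with an explicit threshold, for every temperature and for both signs of the weight (Theorem~\ref{thm:main}). The whole proof is the single paragraph in Appendix~\ref{app:main}, and it uses no outside result.
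\item \textbf{The original threshold formula.} We recover the formula of Sekeh and Wisell with a definite constant (Corollary~\ref{cor:original}). We also show that an intermediate inequality in its original derivation is false (Proposition~\ref{prop:step}).
\item \textbf{Sharpness.} Our rescaling of the threshold is asymptotically the best one that the assumptions allow, and in a range of parameters it is exactly the best (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}\label{sec:related}
\textbf{Continual vision--language models.}
Contribution scores, which are mean cosine similarities between the features of two environments, were introduced by \citet{sekeh2026a} to study forgetting.
The closest work to ours is \citet{sekeh2026b}.
The cross-environment score, both assumptions and the statement (\ref{eq:target}) are theirs.
So is the replacement of one normalizer by the other, which we keep from their proof.
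We know of no other proof of their theorem.
Their results on balance factors, on hard and soft environments and on cascaded detection are independent of it and are not treated here.

\medskip\noindent\textbf{OOD detection.}
Thresholding the largest softmax probability is the baseline of \citet{hendrycks2017}, and \citet{ming2022} apply it to image--text similarities.
GL-MCM \citep{miyai2023} is an earlier score with two softmax terms, in which the second term comes from local image features.

\medskip\noindent\textbf{Theory of false-positive comparisons.}
\citet[Theorem~3.1]{ming2022} compare MCM with the largest raw cosine similarity, assuming that the similarities of an OOD image are nearly uniform.
The linearization $e^x\ge1+x$ used by Sekeh and Wisell follows that proof.
It serves there to pass from a softmax to a cosine, a passage that (\ref{eq:target}) does not require.
\citet[Theorem~3.3]{zhu2025} compare an energy-based score with MCM at a common threshold.
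Our tools are standard: an inequality between scores gives an inclusion between acceptance regions, and two softmax probabilities can be compared by treating numerators and normalizers separately, as in the analysis of the exponential mechanism \citep{mcsherry2007}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Environments and Similarities.}
Fix an earlier environment $\mathcal E_t$ and a current environment $\mathcal E_{t'}$.
Each has $C$ classes, with text embeddings $w_{t,i}$ and $w_{t',i}$ for $1\le i\le C$.
Given the image encoder $f$, an image $x$ determines two vectors $a,b\in[-1,1]^C$ by
\[
a_i=\cos\big(f(x),w_{t',i}\big),\qquad b_i=\cos\big(f(x),w_{t,i}\big).
\]
For a temperature $\tau>0$, put
\[
Z(a)=\sum_{j=1}^C e^{a_j/\tau},\qquad Z(b)=\sum_{j=1}^C e^{b_j/\tau},\qquad
p_i=\frac{e^{a_i/\tau}}{Z(a)},\qquad q_i=\frac{e^{b_i/\tau}}{Z(b)}.
\]
Let $\hat y$ be an index at which $b$ is largest, with ties broken by any fixed rule.

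\paragraph{Environment Alignment.}
The contribution $K$ of $\mathcal E_t$ to $\mathcal E_{t'}$ is the mean cosine between their in-distribution image embeddings plus the mean cosine between their text embeddings.
\citet{sekeh2026b} take both means in $[0,1]$ and divide by $K$ in their assumptions, so $0<K\le2$.
The environments are \emph{aligned} if $K$ exceeds a chosen level $\alpha$.
The weight of the earlier environment is $A=K$ in that case and $A=-K$ otherwise.

\paragraph{Detectors.}
A detector with score $S$ and threshold $\lambda$ accepts an image when $S\ge\lambda$.
Throughout, $\mathbb P$ is the law of an OOD test image in $\mathcal E_{t'}$, so the false-positive rate is $\mathbb P(S\ge\lambda)$.
Table~\ref{tab:notation} matches our symbols with the original ones.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{In \citet{sekeh2026b}}\\
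\midrule
$a_i$, $b_i$ & current and earlier similarities & $s_i(\mathcal I^{test}_{t'})$, $s_i(\mathcal I^{test}_{t\to t'})$\\
$\hat y$ & best-matching earlier class & $\hat y_{t\to t'}$\\
$K$, $A$ & contribution and signed weight & $Con_{\mathcal E_t\to\mathcal E_{t'}}$, $\mathbf A^*_{t\to t'}$\\
$S_{t'}$, $S_{t\to t'}$ & the two scores & $S_{MCM}(\mathcal I^{test}_{t'})$, $S_{MCM}(\mathcal I^{test}_{t\to t'})$\\
$\mathbb P$ & OOD law & $\mathbb P^{ood}_{\mathcal I^{test}_{t'}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}\label{sec:theory}
We state the comparison first, then relate it to the original threshold, and finally ask whether it can be improved.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Environment-Aware Detection at a Rescaled Threshold}
The next three items restate Definitions~4.11--4.12 and Assumptions~4.13--4.14 of \citet{sekeh2026b}.

\begin{definition}[MCM scores]\label{def:scores}
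The ordinary and cross-environment MCM scores are
\[
S_{t'}=\max_i p_i,\qquad S_{t\to t'}=\max_i\,(p_i+Aq_i).
\]
Their false-positive rates are $\FPR_{t'}(\tau,\lambda)=\mathbb P(S_{t'}\ge\lambda)$ and $\FPR_{t\to t'}(\tau,\lambda)=\mathbb P(S_{t\to t'}\ge\lambda)$.
\end{definition}

\begin{assumption}[Positive environment transition]\label{ass:transition}
Almost surely, $Z(a)\le Z(b)$.
\end{assumption}

\begin{assumption}[Optimal class connections]\label{ass:class}
There are $\delta,M\ge0$ and an upper bound $\kappa$ for $a_{\hat y}$ such that, almost surely,
\[
\text{(a)}\quad \sum_{j=1}^C\big(\max_i a_i-a_j\big)<C\delta,
\qquad\qquad
\text{(b)}\quad K\max_i b_i<(1+M)\max_i a_i-\kappa .
\]
\end{assumption}

The constant in the theorem comes from a linear program in two variables, which stand for the largest entries of $a$ and $b$.

\begin{definition}[Rescaling factor]\label{def:gamma}
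Let
\begin{gather}
\Delta(K)=\max\big\{v-u:\ u,v\in[-1,1],\ Kv\le Mu+\min\{C\delta,\,1+u\}\big\},\label{eq:delta}\\
\Gamma(K)=1+Ke^{\Delta(K)/\tau},\qquad \Gamma^*=\sup_{0<K\le2}\Gamma(K).\notag
\end{gather}
\end{definition}

The feasible set in (\ref{eq:delta}) is compact and contains $(0,0)$.
On it, $K(v-u)\le(M-K)u+C\delta$, so
\begin{equation}\label{eq:closed}
0\le\Delta(K)\le\min\Big\{2,\ \frac{|M-K|+C\delta}{K}\Big\}.
\end{equation}
In particular $\Gamma^*$ is finite.
For a given number of classes, it depends only on $M$, $\tau$ and $\delta$.

\begin{theorem}[False-positive comparison]\label{thm:main}
Under Assumptions~\ref{ass:transition} and~\ref{ass:class}, $S_{t\to t'}\le\Gamma(K)\,S_{t'}$ almost surely.
Consequently, for every $\lambda>0$,
\[
\FPR_{t\to t'}(\tau,\lambda)\ \le\ \FPR_{t'}\big(\tau,\lambda/\Gamma(K)\big)\ \le\ \FPR_{t'}(\tau,\lambda_{t'}),
\qquad \lambda_{t'}:=\lambda/\Gamma^*.
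\]
If the environments are not aligned, $\Gamma(K)$ may be replaced by $1$.
\end{theorem}

The outer inequality is the theorem of Sekeh and Wisell.
As in their proof, the threshold involves $\lambda$ and $C$ in addition to $M$, $\tau$ and $\delta$.
Any upper bound for $\Delta(K)$, such as the closed form (\ref{eq:closed}), may be used in its place.
Since the scores are compared image by image, the conclusion also holds almost surely for the empirical rates on an OOD sample.

\medskip\noindent\textbf{Remark.}
The content of (\ref{eq:target}) lies in the value of the threshold.
Because $S_{t'}\ge1/C$, any $\lambda_{t'}\le1/C$ satisfies it trivially.
The choice $\lambda_{t'}=\lambda-K$ also needs no assumption, because $q_i\le1$.
However, $S_{t\to t'}\le3e^{2/\tau}/C$, so for fixed $\tau$ and $K$ and large $C$ this choice is negative at every $\lambda$ that the score can reach.
Theorem~\ref{thm:main} keeps the threshold on the scale of the scores, and it goes beyond the trivial range once $\lambda>\Gamma(K)/C$.

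\subsection{The Original Threshold}
Appendix~A.3 of \citet{sekeh2026b} ends with the threshold
\begin{equation}\label{eq:original}
\lambda_{t'}=\frac{\tau}{M'}(\lambda'-\delta),\qquad \lambda'=\tau\Big(1-\frac1{C\lambda}\Big),
\end{equation}
where $M'$ is not specified.
This form of the result is contained in Theorem~\ref{thm:main}.

\begin{corollary}[An explicit value of $M'$]\label{cor:original}
Let $\Gamma$ be either $\Gamma(K)$ or $\Gamma^*$, and put $M'=C\tau^2\Gamma/4$.
For every $\lambda>0$, the threshold (\ref{eq:original}) is at most $\lambda/\Gamma$.
Hence it satisfies (\ref{eq:target}) under Assumptions~\ref{ass:transition} and~\ref{ass:class}.
\end{corollary}

The original derivation of (\ref{eq:original}) treats a sum $e^x+Ke^y$ as though it were $e^{x+Ky}$.
It then arrives at the intermediate claim
\begin{equation}\label{eq:step}
\FPR_{t\to t'}(\tau,\lambda)\le\mathbb P\big(M\max_i a_i\ge\lambda'-\delta\big).
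\end{equation}
The next example shows that a proof cannot pass through (\ref{eq:step}).
It also shows how large $M'$ has to be.

\begin{proposition}[An example with equal similarities]\label{prop:step}
Let $\tau,\delta>0$, $M>1$, $\alpha<1$ and $\lambda=2/C$.
There are embeddings with $K=A=1$ that satisfy both assumptions and have the following properties.
\begin{enumerate}
\item[(i)] Inequality (\ref{eq:step}) fails when $\tau=1$, $M=2$ and $\delta=1/10$.
\item[(ii)] If the threshold (\ref{eq:original}) with $M'>0$ satisfies (\ref{eq:target}), then $M'\ge C\tau(\tau/2-\delta)$.
\end{enumerate}
\end{proposition}

As $M\downarrow1$ and $\delta\downarrow0$, the bound (\ref{eq:closed}) gives $\Gamma(1)\to2$.
The value $C\tau^2\Gamma(1)/4$ from Corollary~\ref{cor:original} and the lower bound in (ii) then have the same limit, $C\tau^2/2$.

\subsection{Sharpness of the Rescaling Factor}
The assumptions are constraints on the vectors $a$ and $b$, in which $K$ is a parameter.
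We measure sharpness against these constraints, so a particular encoder may admit a better bound.

\begin{proposition}[Optimality of $\Gamma(K)$]\label{prop:sharp}
Fix $C\ge2$, $\tau,\delta>0$, $M\ge0$ and $A=K\in(0,2]$.
Suppose that $G>0$ satisfies $\FPR_{t\to t'}(\tau,\lambda)\le\FPR_{t'}(\tau,\lambda/G)$ for all $\lambda>0$ and all laws of $(a,b)$ on $[-1,1]^{2C}$ that obey both assumptions for some $\kappa$.
Then
\[
G\ \ge\ \frac{C-1}{C-2+2e^{2/\tau}}\;\Gamma(K).
\]
If moreover $M\ge K$ and $C$ is large enough in terms of $M$, $K$ and $\tau$, then $G\ge\Gamma(K)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The false-positive theorem of Sekeh and Wisell follows from one bound on softmax numerators and one on softmax denominators.
This gives an explicit threshold for aligned and non-aligned environments, recovers the original threshold formula, and yields a rescaling factor that is asymptotically optimal under the stated assumptions.

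The theorem compares two detectors at different thresholds.
Some adjustment is needed in general, since in aligned environments $S_{t\to t'}>S_{t'}$ on every image.
Neither the original statement nor ours ranks the detectors at equal true-positive rate.
Such a ranking would require assumptions on the scores of in-distribution images as well.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix an image at which both assumptions hold, and put $u=\max_i a_i$ and $v=\max_i b_i$.
The gap $u-a_{\hat y}$ is at most $1+u$.
It is also less than $C\delta$, being one of the nonnegative terms summed in Assumption~\ref{ass:class}(a).
Since $\kappa\ge a_{\hat y}$, part (b) gives
\[
Kv\ <\ Mu+(u-a_{\hat y})\ \le\ Mu+\min\{C\delta,\,1+u\},
\]
so $v-u\le\Delta(K)$.
Using $A\le K$, $Z(b)\ge Z(a)$ and $S_{t'}=e^{u/\tau}/Z(a)$, we get
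\[
S_{t\to t'}\ \le\ \frac{e^{u/\tau}+Ke^{v/\tau}}{Z(a)}\ =\ \big(1+Ke^{(v-u)/\tau}\big)S_{t'}\ \le\ \Gamma(K)\,S_{t'}.
\]
Thus $S_{t\to t'}\ge\lambda$ implies $S_{t'}\ge\lambda/\Gamma(K)\ge\lambda/\Gamma^*$, and taking probabilities proves the comparison.
If $A=-K$, then $p_i+Aq_i\le p_i$ for all $i$, so $S_{t\to t'}\le S_{t'}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}
\begin{proof}
For $r>0$, the inequality $(r-2)^2\ge0$ rearranges to $1-1/r\le r/4$.
Taking $r=C\lambda$ and using $\delta\ge0$ gives
\[
\frac{\tau}{M'}(\lambda'-\delta)\le\frac{\tau^2}{M'}\cdot\frac{C\lambda}{4}=\frac{\lambda}{\Gamma}.
\]
Lowering a threshold cannot decrease a false-positive rate, so Theorem~\ref{thm:main} yields (\ref{eq:target}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
\begin{proof}
Take orthonormal vectors $z$, $h$ and $h_{s,i}$ for $s\in\{t,t'\}$ and $1\le i\le C$, and set
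\[
w_{s,i}=\tfrac1{10}\,z+\tfrac7{10}\,h+\tfrac1{\sqrt2}\,h_{s,i}.
\]
These are unit vectors, and any two distinct ones have cosine $1/2$.
Embed each in-distribution image and text at the vector $w_{s,i}$ of its class, and each OOD image at $z$.
Then $K=A=1$, and $a_i=b_i=1/10$ for every $i$ on OOD images.
Assumptions~\ref{ass:transition} and~\ref{ass:class}(a) are immediate.
With $\kappa=1/10$, part (b) reads $1/10<M/10$, which holds.

The scores are $S_{t'}=1/C$ and $S_{t\to t'}=2/C$.
At $\lambda=2/C$ we therefore have $\FPR_{t\to t'}(\tau,\lambda)=1$ and $\lambda'=\tau/2$.
For the parameters in (i), $M\max_i a_i=1/5<2/5=\lambda'-\delta$, so the right side of (\ref{eq:step}) is $0$.
For (ii), inequality (\ref{eq:target}) forces $\tau(\tau/2-\delta)/M'\le1/C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Write $\Delta=\Delta(K)$.
Since $\delta>0$, the point $(0,v)$ is feasible in (\ref{eq:delta}) for small $v>0$, so $\Delta>0$.
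Let $(u,v)$ be the maximizer in (\ref{eq:delta}) with the largest $u$, and put $d=\min\{C\delta,1+u\}\in[0,2]$.
For $0<\varepsilon<\min\{1,K\Delta/4\}$, consider the point mass at
\[
a=\big(u,\dots,u,\ u-(1-\varepsilon)d\big),\qquad
b=\big(v-4\varepsilon/K,\ u,\dots,u,\ v-3\varepsilon/K\big),
\]
with $\kappa=a_C$.
All entries lie in $[-1,1]$, and $\hat y=C$.
Assumption~\ref{ass:transition} holds because $a_j\le u\le b_j$ for all $j$.
Assumption~\ref{ass:class}(a) holds because $(1-\varepsilon)d<C\delta$, and (b) holds because
\[
Kb_C\le Mu+d-3\varepsilon<Mu+(1-\varepsilon)d=(1+M)u-\kappa .
\]
The hypothesis on $G$, applied at $\lambda=S_{t\to t'}$, gives $S_{t'}\ge S_{t\to t'}/G$.
As $S_{t'}=p_1$, this yields
\begin{equation}\label{eq:ratio}
G\ \ge\ 1+K\frac{q_1}{p_1}\ =\ 1+Ke^{(\Delta-4\varepsilon/K)/\tau}\,\frac{Z(a)}{Z(b)}.
\end{equation}
Now $Z(a)\ge(C-1)e^{u/\tau}$ and $Z(b)\le(C-2+2e^{2/\tau})e^{u/\tau}$.
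The ratio of these two bounds is at most $1$, so letting $\varepsilon\to0$ proves the first claim.

Suppose next that $M\ge K$, and let $u_0=(K-1)/(1+M)\in(-1,1)$.
We claim that $u\ge u_0$.
Otherwise $Kv\le(1+M)u+1<K$, so both $u$ and $v$ are below $1$.
Because $M\ge K$, raising both by the same small amount would preserve feasibility, contrary to the choice of $u$.
Since $u_0>-1$, every $C$ that is large enough in terms of $M$, $K$ and $\tau$ satisfies
\[
2e^{1/\tau}+(C-2)e^{-1/\tau}\le(C-1)e^{u_0/\tau}\le Z(a).
\]
Hence, if $b_2,\dots,b_{C-1}$ are lowered continuously from $u$ to $-1$, there is a point at which $Z(b)=Z(a)$.
Both assumptions and (\ref{eq:ratio}) still hold there.
Letting $\varepsilon\to0$ gives $G\ge\Gamma(K)$.
\end{proof}

\end{document}
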